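# Small-to-Large Policy Transfer Attains the Optimal MSE Exponent in Remote State Estimation over a Fixed Number of Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote estimation of $N$ plants with unequal spectral radii over a fixed number of channels, under the orthogonal and the two non-orthogonal short-packet access schemes of Pang, Liu, Li and Vucetic. We assume uniformly bounded plants, observed and independent Markov fading that can reach a common peak state, and their sufficient stability condition with a uniform margin.

We prove that any finite-cost policy for a sufficiently large fixed system can be transferred to all much larger systems with a similar mix of plants. The logarithm of the mean-square error (MSE), divided by the number of plants, increases by an arbitrarily small amount. The transferred policy does not use the channel transition matrices. Consequently, the optimal MSE is $\exp(N\mathcal E+o(N))$, where $\mathcal E$ depends on the radio and on the limiting distribution of spectral radii, but not on those matrices. Moreover, for each $\epsilon>0$, finitely many fixed systems supply policies within a factor $e^{\epsilon N}$ of optimal for all large systems. These results cover all three schemes, for both the discounted and the long-run average MSE.

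## I. Introduction

An estimator that monitors many unstable plants must decide in every slot which sensors transmit, on which channels, and with what power. Pang, Liu, Li and Vucetic [1] modeled this problem with Markov fading and short packets, under orthogonal and non-orthogonal multiple access (OMA and NOMA). They gave stability conditions and used deep reinforcement learning (DRL) to obtain policies for about fifty sensors. Each system is trained separately, and the distance to the optimum is unknown. Two questions follow:

1. How does the least achievable MSE grow as more unequal plants share the same channels?
2. Can a policy for one system be turned into a near-optimal policy for all larger ones, without learning their channels?

### A. Related Work

**Scheduling and stability.** DRL schedulers are developed in [1], [2], and stability conditions in [1], [3], [4]. The asymptotic optimality of the index policy in [3] concerns a fixed ratio of sensors to channels and needs a condition on the fluid limit.

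**Transfer across sizes.** Lima et al. [5] prove permutation invariance of graph-based allocation policies and demonstrate transfer to larger systems numerically. Transfer between similar graphs for decentralized estimation is studied in [6].

**Exponential asymptotics.** The optimal tail exponent of the largest age is found in [7] for a fixed number of users. Many-source tail bounds for a generalized round robin appear in [8]. On one lossless channel, our problem at the exponential scale is bamboo garden trimming [9]. Risk-sensitive queueing control is reduced to a differential game in [10].

### B. Limitations and Challenges

**1) Replication fails at growing load.** Time sharing $k$ copies of a small system multiplies every age by about $k$. The cost becomes a $k$th moment of the original cost, which is infinite for large $k$.

**2) Mean rates are insufficient.** Rare runs of losses dominate the MSE, and different plants are threatened by different runs. NOMA must also adapt its balance between throughput and reliability.

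**3) Recovery can be slow.** The long-run average depends on how long a policy remains in a bad regime, as well as on how often it enters one.

### C. Contributions

The following results hold for a fixed number of channels, under the uniform plant, fading and stability conditions of Assumption 1. Table I compares them with earlier work.

**1) A transfer theorem.** A policy with cost $J_0$ for $N_0$ sensors yields cost at most $J_0^{(1+\epsilon)N/N_0}e^{\epsilon N}$ for $N\gg N_0$ similar sensors. The required $N_0$ depends on $\epsilon$ but not on $N$.

**2) The optimal exponent.** The growth exponent of the optimal MSE exists for every limiting mix of plants. It does not depend on the channel transition matrices, and transferred policies approach it.

**3) Explicit consequences.** For the discounted MSE, one scalar function per scheme bounds the gain of NOMA over OMA. For the average MSE with finitely many plant types, we give closed-form bounds that can coincide.

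**Table I. Large-system results for remote estimation and wireless control**

| Ref. | Access | Regime | Result |
|---|---|---|---|
| [1] | OMA, NOMA | About 50 sensors | Numerical performance |
| [3] | OMA | Fixed load | Conditional asymptotic optimality |
| [5] | Interference network | Larger networks | Numerical transfer |
| This work | OMA, NOMA | Unbounded load | Transfer with near-optimal exponent |

We borrow four ideas: multiuser diversity [11], effective capacity [12], control with a simulated guide [13], and the comparison of stationary laws of chains with exponentially small transitions [14].

**Outline:** Section II gives the model and Section III the main results. Section IV constructs the policy, Section V gives explicit bounds, and Section VI concludes. Proofs are in the appendices.

**Notations:** $x^+=\max(x,0)$. A bound "given the past" holds uniformly over the history, including the current channel state.

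## II. System Model of Remote State Estimation

We use the model of [1], with $N$ sensors and $M$ channels.

### A. Local and Remote Estimation

Plant $n$ has system matrix $\mathbf A_n$ and noise covariance $\mathbf W_n$. Its sensor runs a steady-state Kalman filter with error covariance $\bar{\mathbf P}_n$.

Let $Z_t$ be the set of sensors delivered in slot $t\ge1$. The age satisfies $\tau_n(0)=1$, and $\tau_n(t)=1$ if $n\in Z_t$; otherwise $\tau_n(t)=\tau_n(t-1)+1$. The total MSE is
$$J(t)=\sum_n c_n(\tau_n(t)),\qquad c_n(\tau)=\operatorname{Tr}f_n^{\tau}(\bar{\mathbf P}_n),\qquad f_n(\mathbf X)=\mathbf A_n\mathbf X\mathbf A_n^{\mathrm T}+\mathbf W_n .$$
The *growth rate* of plant $n$ is $a_n=2\ln\max\{1,\rho(\mathbf A_n)\}$, where $\rho$ is the spectral radius.

### B. Wireless Channel Model

Power gains lie in a finite set $\mathcal G$ with maximum $h_{\max}$. The gain vector of sensor $n$ is a Markov chain on $\mathcal G^M$ with transition matrix $\mathbf M_n$. The chains are independent and are observed before each decision. The *peak state* is $(h_{\max},\dots,h_{\max})$.

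With power budget $P_{\max}$ and noise power $\sigma^2$, put $\gamma_{\max}=P_{\max}h_{\max}/\sigma^2$. A packet of length $l$ and rate $\varrho>0$, decoded at signal-to-interference-plus-noise ratio (SINR) $\gamma$, fails with probability
$$\psi(\gamma)=\mathcal Q\!\left(\frac{\sqrt l\,(\ln(1+\gamma)-\varrho\ln2)}{\sqrt{1-(1+\gamma)^{-2}}}\right),$$
where $\mathcal Q$ is the Gaussian tail function. This probability decreases in $\gamma$. Put $\psi_*=\psi(\gamma_{\max})$.

### C. Multiple-Access Schemes

**Scenario 1 (OMA).** Each channel carries at most one sensor. Each sensor uses at most one channel, at full power.

**Scenario 2 (NOMA).** Each sensor uses at most one channel, with adjustable power. Each channel is decoded by successive cancellation, strongest signal first.

**Scenario 3 (NOMA).** Each sensor divides its power among the channels. The receiver repeatedly applies the optimal linear combiner and cancels the signal of highest SINR.

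In a cancellation chain, let $\mathbf s_1,\mathbf s_2,\dots$ be the received amplitude vectors in decoding order, divided by $\sigma$. They are scalars in Scenario 2. Then
$$\|\mathbf s_i\|^2\le\gamma_{\max},\qquad \gamma_i=\mathbf s_i^{\mathrm T}\mathbf R_i^{-1}\mathbf s_i,\qquad \mathbf R_i=\mathbf I+\sum_{j>i}\mathbf s_j\mathbf s_j^{\mathrm T}.$$
Stages fail independently, a chain stops at its first failure, and ties are broken by sensor index.

The scenario and $(M,\mathcal G,P_{\max},\sigma^2,l,\varrho)$ form the *radio*, which stays fixed as $N$ grows.

## III. Problem Formulation

### A. Objectives and Assumptions

We consider the discounted MSE, with fixed $\beta\in(0,1)$, and the average MSE:
$$J_\beta=\mathbb E\sum_{t\ge0}\beta^tJ(t),\qquad J_{\rm av}=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}J(t).$$
Write $J$ for either criterion and $J^*$ for its infimum over all causal, possibly randomized, policies.

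Let $\boldsymbol\Psi$ be the diagonal matrix that lists, for each channel state, the failure probability of a lone full-power transmission on the best channel.

**Assumption 1.** Fix $0<\bar a<a^+$, $C\ge1$, $\kappa>0$ and an integer $r\ge1$. A system is *admissible* if every sensor satisfies:

- **(A1)** $a_n\le\bar a$ and $C^{-1}e^{a_n\tau}\le c_n(\tau)\le C\tau^Ce^{a_n\tau}$ for all $\tau\ge1$.
- **(A2)** From every state, its channel is in the peak state $r$ slots later with probability at least $\kappa$.
- **(A3)** $\|(\boldsymbol\Psi\mathbf M_n)^t\|_\infty\le Ce^{-a^+(t-1)}$ for all $t\ge1$.

Condition (A1) holds, for suitable constants, when dimensions and matrices are bounded and the $\mathbf W_n$ are uniformly positive definite. Condition (A2) holds for any finite collection of irreducible aperiodic chains. Condition (A3) is a uniform version of the sufficient stability condition
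$$\max_n\rho^2(\mathbf A_n)\,\max_n\rho(\boldsymbol\Psi\mathbf M_n)<1$$
of [1].

We assume $\psi_*\le e^{-a^+}$, which (A3) requires. Then the *static* channel, which is always in the peak state, satisfies (A2) and (A3). We also take $C$ large enough that each rate in $[0,\bar a]$ is realized by a scalar plant satisfying (A1).

### B. Transfer and the Optimal Exponent

**Definition 1.** Consider a *source* system with $N_0$ sensors and a *target* system with $N$ sensors. Put $k=\lfloor N/N_0\rfloor$. The target is *$\omega$-matched* to the source if all but $\omega N$ of its sensors can be assigned a *proxy* in the source so that:

- each proxy receives at most $k$ sensors;
- no sensor's growth rate exceeds that of its proxy by more than $\omega$.

**Theorem 1 (Transfer).** *Fix the radio, the constants of Assumption 1, and either criterion. For every $\epsilon>0$ there are $\omega>0$ and $N_\epsilon$ with the following property. Take any admissible source with $N_0\ge N_\epsilon$ sensors and any policy for it with cost $J_0<\infty$. There is $N_1$, depending on this source and policy, such that every admissible $\omega$-matched target with $N\ge N_1$ has a policy with*
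$$\frac{\ln J}{N}\le(1+\epsilon)\frac{\ln J_0}{N_0}+\epsilon .$$
*The only target data this policy uses are the proxy assignment, the current channel states and the decoding outcomes.*

*Proof.* See Appendices C and D. ∎

**Theorem 2 (Optimal exponent).** *Fix the radio, the constants of Assumption 1, and either criterion.*

*(a) For each probability measure $\mu$ on $[0,\bar a]$ there is $\mathcal E(\mu)\in[0,\infty)$ such that*
$$N^{-1}\ln J^*\to\mathcal E(\mu)$$
*along every sequence of admissible systems with $N\to\infty$ whose empirical distributions of growth rates converge weakly to $\mu$.*

*(b) For each $\epsilon>0$ there is a finite library of static-channel sources, each with a policy, with the following property. Every sufficiently large admissible system has a policy, transferred from this library by Theorem 1, with $J\le e^{\epsilon N}J^*$.*

*Proof.* See Appendix E. ∎

**Remark 1.** Unknown transition matrices are a principal reason for using DRL in [1]. Within the admissible class, knowing them improves the MSE by at most a factor $e^{o(N)}$.

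**Remark 2.** The guarantees are at the exponential scale. We do not estimate $N_\epsilon$ or $N_1$, and they may be large. The construction uses exact expectations in the source, and the transferred policies have memory.

## IV. Policy Transfer Algorithm

Fix $\bar a<a'<a''<a^+$. *Persistent service* delivers given sensors one at a time, each transmitting alone on its best channel until it succeeds. By (A3), there is $C_1$ such that its duration $D$ for $j$ sensors satisfies, given the past,
$$\mathbb Ee^{a''D}\le e^{C_1j},\qquad \mathbb ED\le C_1j. \tag{1}$$

### A. The Price of a Delivery

A *profile* $u$ is a one-slot action for finitely many sensors that are all in the peak state. Let $K_u$ be the number it delivers, and define
$$\Lambda_u(\theta)=-\ln\mathbb Ee^{-\theta K_u},\qquad \Lambda=\sup_u\Lambda_u,\qquad R=\sup_u\mathbb EK_u .$$

Peak-state sensors can *emulate* any slot of any system. Under NOMA they lower their powers to reproduce the received amplitudes, taking roles in index order. Under OMA their successes are randomly thinned.

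**Lemma 1.** *The tail $\sup_u\Pr(K_u>j)$ decays geometrically, and $0<R<\infty$. The inverse $\Theta=\Lambda^{-1}$ exists on $[0,a^+)$, and $\Theta(p)/p$ extends to a positive continuous function there.*

*Proof.* See Appendix A. ∎

Call a random sequence of source delivery sets *feasible* if, given $Z_1,\dots,Z_{t-1}$,
$$\mathbb Ee^{-\theta|Z_t|}\ge e^{-\Lambda(\theta)},\qquad \Pr(|Z_t|>j)\le\sup_u\Pr(K_u>j) \tag{2}$$
for all $\theta,j\ge0$. By emulation, every policy produces a feasible sequence from any history. The inequalities are linear in the path probabilities, so feasibility on a finite horizon is preserved by mixtures and limits.

### B. Delivering a Batch

A *job* is a procedure that delivers a given set of $m$ sensors. While many are pending, it can almost always find enough of them in the peak state.

**Lemma 2.** *Fix a profile $u$ and finitely many pairs $(p,\theta)$ with $0\le p\le a'$ and $p<\Lambda_u(\theta)$. There is $C_2$ such that, for every $m$, some job has a duration $D$ satisfying, in every admissible system and given the past,*
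$$\mathbb Ee^{pD}\le C_2e^{\theta m}\ \text{ for each pair},\qquad \mathbb Ee^{a''D}\le C(m)<\infty .$$
*The job does not use the transition matrices.*

*Proof.* See Appendix B. ∎

### C. Guided Resource Allocation

The target simulates the source, allotting $w\approx k$ real slots to each simulated slot. It *chooses* the simulated outcomes instead of sampling them. When it falls behind, it raises the price of a delivery, so that the simulation favors outcomes with fewer deliveries.

Let $V_t$ be a positive martingale of a feasible source sequence. The lag $\ell_t$ starts at zero. Appendix B fixes the constants $\delta,\ell_*,K_1,s$ and a job for each $p\in[0,a']$.

> **Algorithm 1: step $t$ of guided allocation**
>
> 1. Set $p=a'\min\{1,\ell_{t-1}/\ell_*\}$ and $\theta=\Theta((1-\delta)p)$.
> 2. Among source outcomes of positive conditional probability with $|Z_t|\le K_1$, choose one that minimizes $\ln V_t+\theta|Z_t|$.
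> 3. Form a list of at most $k(|Z_t|+s)$ target sensors. Deliver it using the jobs for $p$. Let $D$ be the time taken.
> 4. Idle until time $wt$ if early, and set $\ell_t=(\ell_{t-1}+D/w-1)^+$.

Step $t$ therefore ends at time $w(t+\ell_t)$.

**Lemma 3.** *Let $\epsilon\in(0,1)$, and let $s\in(0,1)$ be small enough in terms of $\epsilon$. For every $\xi>0$ there are $\Gamma$ and $k_*$, independent of the source, with the following property. If $N\ge k\ge k_*$ and $w=\lceil(1+\epsilon)k\rceil$, then in every admissible target, for any causal choice of lists and given the past at the start,*
$$\mathbb E\big[V_t^{\,w}e^{a'w\ell_t}\big]\le\big(V_0e^{\xi t+\Gamma}\big)^w. \tag{3}$$

*Proof.* See Appendix B. ∎

Inequality (3) bounds a $w$th moment in the target by the $w$th power of a *first* moment in the source. Plain replication cannot do this.

For the discounted MSE, $V_t$ is essentially the conditional expected cost of the source policy. For the average MSE, we reduce the source to a finite Markov chain. The target then follows that chain with transition probabilities raised, approximately, to the power $w$.

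## V. Explicit Bounds and an Example

### A. Comparing Access Schemes

**Corollary 1.** *Consider two radios under the same constants in Assumption 1. If $\Theta_1\le c\,\Theta_2$ on $[0,\bar a]$, their discounted exponents satisfy $\mathcal E_1(\mu)\le c\,\mathcal E_2(\mu)$ for every $\mu$.*

*Proof.* See Appendix C. ∎

For OMA,
$$\Theta(p)=\ln\frac{1-\psi_*}{e^{-p/M}-\psi_*}.$$
Whenever the discounted OMA exponent is positive, the ratio of the NOMA exponent to it lies between the infimum and the supremum of $\Theta_{\rm NOMA}/\Theta_{\rm OMA}$ on $(0,\bar a]$.

### B. Bounds for the Average MSE

**Proposition 1.** *Under Assumption 1, let $\mu$ put masses $\mu_j>0$ on rates $\alpha_1>\dots>\alpha_d$. Put*
$$\bar\mu_j=\sum_{i\le j}\mu_i,\qquad \bar\alpha_j=\frac{1}{\bar\mu_j}\sum_{i\le j}\mu_i\alpha_i.$$
*Let $u$ be a profile with $\Pr(K_u=0)<e^{-\bar a}$, and let $\Theta_u=\Lambda_u^{-1}$. The average-MSE exponent satisfies*
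$$\max\Big\{\frac{\bar\alpha_d}{R},\ \max_j\bar\mu_j\Theta(\alpha_j)\Big\}\le\mathcal E(\mu)\le\max_j\bar\mu_j\Theta_u(\bar\alpha_j).$$
*For OMA one may take $\Theta_u=\Theta$.*

*Proof.* See Appendix F. ∎

**Example.** Take OMA with $M=1$ and $\psi_*=1/2$. Let half the plants have spectral radius $1.3$ and half $1.07$. Since $\Theta(\bar\alpha_2)\approx0.826$, the bounds coincide:
$$\mathcal E=\tfrac12\ln(1.69/0.31)\approx0.848 .$$
The slower half of the plants adds nothing to the exponent. The throughput bound $\bar\alpha_2/R$ gives only $0.660$. Persistent round robin on the static channel has exponent $\Theta(\alpha_1)\approx1.696$, twice the optimum.

## VI. Conclusions

With a fixed radio and under Assumption 1, resource allocation for arbitrarily many unequal plants reduces, at the exponential scale, to problems of bounded size on a static channel. This holds for OMA and both NOMA schemes, and for discounted and average MSE. Useful estimates of the required source size, and a closed form for the exponent in general, remain open.

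## Appendix A: Proof of Lemma 1

Under OMA, $K_u\le M$. In a cancellation chain, the Sherman–Morrison formula and the Cauchy–Schwarz inequality give
$$\operatorname{Tr}\mathbf R_i^{-1}-\operatorname{Tr}\mathbf R_{i-1}^{-1}=\frac{\|\mathbf R_i^{-1}\mathbf s_i\|^2}{1+\gamma_i}\ge\frac{\gamma_i^2}{\gamma_{\max}(1+\gamma_i)} .$$
The left sides sum to at most $M$. Hence a bounded number of stages have $\gamma_i\ge2^\varrho-1$. Every other stage fails with probability at least $1/2$, and there are at most $M$ chains. This proves the tail bound and $R<\infty$.

The transition formula in [1] instead draws outcomes independently from their marginals. In that case $K_u$ is a sum of independent indicators with bounded mean, so the tail bound still holds. All our proofs apply to either convention.

Each $\Lambda_u$ is concave and nondecreasing, vanishes at zero, and has slope $\mathbb EK_u$ there. Thus $\Lambda$ is Lipschitz, and $\Lambda(\theta)/\theta\uparrow R$ as $\theta\downarrow0$. A one-sensor profile gives $R>0$ and $\Lambda(\infty)\ge-\ln\psi_*\ge a^+$.

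For $\theta>0$, tightness shows that $\Lambda(\theta)$ is attained by a limit law $K$, which is not identically zero. For $\theta'>\theta$,
$$\Lambda(\theta')\ge-\ln\mathbb Ee^{-\theta'K}>\Lambda(\theta).$$
So $\Lambda$ is strictly increasing, and the claims about $\Theta$ follow. ∎

## Appendix B: Proofs of Lemmas 2 and 3

**Blocked slots.** Consider a procedure that serves a pending set and delivers at most $v$ sensors per slot. Call a slot *blocked* if more than $m_0$ sensors are pending but fewer than $v$ of them are in the peak state. Put $q=\Pr(\operatorname{Bin}(m_0,\kappa)<(r+1)v)$, which tends to zero as $m_0\to\infty$. Then
$$\Pr(\text{at least }r+j\text{ of the first }t\text{ slots are blocked})\le2^tq^{j/r}. \tag{4}$$

Indeed, at most $rv$ sensors leave the pending set in $r$ slots. By (A2) and independence, a slot is therefore blocked with probability at most $q$, given the history $r$ slots earlier. Among $j$ blocked slots after the first $r$, at least $j/r$ are pairwise $r$ or more apart. A union bound over subsets gives (4).

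**Proof of Lemma 2.** Let $u$ use $v$ sensors. In the first phase, apply $u$ to pending peak-state sensors in every unblocked slot, and idle otherwise. Stop when at most $m_0$ sensors remain or $t_*$ slots have passed. Then serve the rest persistently.

Choose $\eta>0$ with $p_+=(1-\eta)\Lambda_u(\theta)>p$ for every pair. If the first phase has length $D_1>t$, then either $r+\eta t$ slots were blocked, or at least $(1-\eta)t-r$ uses of $u$ delivered fewer than $m$ sensors. By (4) and Chernoff's bound, for large $m_0$,
$$\Pr(D_1>t)\le2^tq^{\eta t/r}+e^{\theta m+r\Lambda_u(\theta)-p_+t}\le C'e^{\theta m-p_+t}.$$
Hence $\mathbb Ee^{pD_1}\le C''e^{\theta m}$, with constants independent of $m$ and $t_*$.

Choose $t_*$ so large that $\mathbb E[e^{pD_1};D_1=t_*]\le e^{-C_1m}$ for every pair. Then (1) gives
$$\mathbb Ee^{pD}\le C''e^{\theta m+C_1m_0}+1,\qquad \mathbb Ee^{a''D}\le e^{a''t_*+C_1m}.\qquad∎$$

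**Proof of Lemma 3.**

*Choice of jobs.* Put $\chi(p)=\Theta(p)/p$. By Lemma 1, there are $\delta\in(0,1)$ and a grid $0=p_0<\dots<p_I=a'$ such that
$$(1+\epsilon/2)\chi(p_i)\le(1+\epsilon)(1-\delta)\chi((1-\delta)p)\quad\text{for }p\in[p_{i-1},p_i].$$
For each $i\ge1$, some profile has $\Lambda_u((1+\epsilon/4)\Theta(p_i))>p_i$. For a large common size $m$, Lemma 2 gives a job with $\mathbb Ee^{p_iD}\le e^{(1+\epsilon/2)m\Theta(p_i)}$. Use it for $p\in[p_{i-1},p_i]$. By Jensen's inequality,
$$\mathbb Ee^{pD}\le e^{(1+\epsilon)m\Theta((1-\delta)p)}. \tag{5}$$

Take $s\le\delta/(2\max_{[0,a']}\chi)$ and $k_*\ge m/s$. After padding, a list needs at most $k(|Z_t|+2s)/m$ jobs. Its total duration $D$ therefore satisfies
$$\mathbb Ee^{pD}\le e^{w\theta(|Z_t|+2s)}\le e^{w(\theta|Z_t|+\delta p)}. \tag{6}$$

*Choice of outcome.* Take $K_1$ with $\Pr(K_u\le K_1)\ge e^{-\xi/3}$ for all $u$. Let $v_*$ be the minimum of $V_te^{\theta|Z_t|}$ in line 2 of Algorithm 1. Under the source's conditional law, write $K=|Z_t|$. Since $e^{-\theta K}$ is nonincreasing in $K$,
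$$V_{t-1}\ge v_*\,\mathbb E[e^{-\theta K};K\le K_1]\ge v_*\Pr(K\le K_1)\,\mathbb Ee^{-\theta K}.$$
By (2), the chosen outcome satisfies
$$V_t\le V_{t-1}\exp\big((1-\delta)p-\theta|Z_t|+\xi/3\big). \tag{7}$$

*Drift.* Define
$$\varphi(\ell)=\int_0^{\ell^+}a'\min\{1,x/\ell_*\}\,dx,\qquad U_t=V_t^{\,w}e^{w\varphi(\ell_t)}.$$
Let $c\ge2$. On $\{D\le cw\}$, Taylor's bound gives
$$w\varphi(\ell_t)-w\varphi(\ell_{t-1})\le p(D-w)+wa'c^2/(2\ell_*).$$
By (6) and (7), this event contributes at most $\exp(w\xi/3+wa'c^2/(2\ell_*))$ to the conditional mean of $U_t/U_{t-1}$.

In all cases, $U_t/U_{t-1}\le e^{w(a'+\xi)+a'D}$. Lemma 2 gives $\mathbb Ee^{a''D}\le e^{C_3w}$, where $C_3$ depends only on the jobs and $K_1$. The event $\{D>cw\}$ thus contributes at most
$$\exp\big(w[a'+\xi+C_3-(a''-a')c]\big).$$
Fix $c$ so that this is at most one.

Now choose $\ell_*$ with $a'c^2/(2\ell_*)\le\xi/3$, and enlarge $k_*$ so that $e^{w\xi/3}\ge2$. The conditional mean of $U_t/U_{t-1}$ is then at most $e^{w\xi}$. Since $\varphi(\ell)\ge a'\ell-a'\ell_*/2$, inequality (3) holds with $\Gamma=a'\ell_*/2$. ∎

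## Appendix C: Theorem 1 for the Discounted MSE

In Appendices C and D, constants in $O(\cdot)$ depend only on the radio, Assumption 1 and the criterion. Factors written $\operatorname{poly}(N)$ may also depend on $\epsilon$ and the source. We take $N_0$ large first and then $N$ large. In particular,
$$J_0\ge1,\qquad \frac N{N_0}\le w\le(1+2\epsilon)\frac N{N_0},\qquad \lfloor ks/4\rfloor\ge\frac{sN}{5N_0}.$$
It suffices to prove $J\le\operatorname{poly}(N)e^{O(\epsilon N)}J_0^w$ and then rescale $\epsilon$.

Both proofs use two cyclic *sweeps*. One runs through all target sensors and the other through the unassigned ones. Each contributes its next $\lfloor ks/4\rfloor$ sensors per step.

**The policy.** Take $s$ from Lemma 3 and $\omega=\epsilon s$. Let $T_0=TN_0$, where the integer $T$ is chosen below. Write $J^0(t)$ for the source MSE and set
$$V_t=1+\mathbb E\Big[\sum_{i=0}^{T_0}\beta^iJ^0(i)\,\Big|\,Z_1,\dots,Z_t\Big].$$
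Then $V_0\le2J_0$ and $V_t\ge\max\{1,\beta^{t-1}J^0(t-1)\}$.

Run Algorithm 1 for $T_0$ steps. The list in step $t$ contains the sensors whose proxies lie in $Z_t$, together with both sweeps. Afterwards use persistent round robin.

**Cost during the guided steps.** Consider step $t$ and a sensor last listed in step $t-\Delta<t$. Put $\Delta=t$ if it has not been listed earlier. Throughout step $t$, its age is at most $w(\Delta+1+\ell_t)$. Moreover:

- for every sensor, $\Delta\le\lceil5N_0/s\rceil$;
- for an unassigned sensor, $\Delta\le\lceil5\omega N_0/s\rceil$;
- for an assigned sensor, $\Delta$ is at most its proxy's age at source time $t-1$.

By (A1), $a_n\Delta\le\ln J^0(t-1)+O(\epsilon N_0)$ for every sensor. The discount during step $t$ is at most $\beta^{w(t-1)}$. Polynomial factors in $w\ell_t$ are absorbed by $a'>\bar a$. Hence the discounted cost of the step is at most
$$\operatorname{poly}(N)\,e^{O(\epsilon N)}\,V_t^{\,w}e^{a'w\ell_t}.$$

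**Cost afterwards.** By (1), round robin leaves a given sensor unserved for $j$ specified consecutive slots with probability at most $e^{C_1N-a''j}$. The expected discounted cost after step $T_0$ is therefore at most
$$\beta^{TN}e^{O(N/s)}\,\mathbb Ee^{a'w\ell_{T_0}}.$$
Choose $T$, independently of $N_0$ and $N$, so that the prefactor is at most one.

Finally take $\xi=\epsilon/T$ and $N_0\ge(\Gamma+\ln2)/\epsilon$. Summing over the steps and applying (3) proves the claim. ∎

**Proof of Corollary 1.** Let $c'>c$. By continuity, $a'$ can be chosen so close to $\bar a$ that $\Theta_1\le c'\Theta_2$ on $[0,a']$. Use radio 2 for the source and for $\theta$, $s$ and $K_1$. Use radio 1 for the jobs, and set $w=\lceil(1+\epsilon)c'k\rceil$.

Then (5), with $\Theta_1$, still implies (6). The rest of the proof changes only in its constants and gives $\ln J\le w\ln J_0+O(\epsilon N)$. Apply Theorem 2(a) and the matching in Appendix E, then let $\epsilon\downarrow0$ and $c'\downarrow c$. ∎

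## Appendix D: Theorem 1 for the Average MSE

Take $s$ from Lemma 3 with $s\le\epsilon/(6C_1)$, and set
$$\omega=\frac{\epsilon s}5,\quad W=\lceil1/\omega\rceil,\quad d=\lfloor\bar a/\omega\rfloor+1,\quad L=\lceil\epsilon N_0\rceil,\quad b=\Big\lfloor\frac{sL}{5d}\Big\rfloor .$$

### 1) A finite chain for the source

Source class $j\in\{0,\dots,d-1\}$ contains the sensors with growth rate in $[j\omega,(j+1)\omega)$. An assigned target sensor inherits the class of its proxy.

Divide source time into blocks of $L$ slots. If a block delivers $z_j$ distinct sensors of class $j$, its *label* is $y=(\lceil z_j/b\rceil)_j$. A *window* is a sequence of $W$ labels. For large $N_0$, the number of windows has an upper bound $S$ that does not depend on $N_0$.

Average the law of the deliveries in $W+1$ consecutive blocks over the starting blocks $1,\dots,I$. Take a limit point as $I\to\infty$. The first $W$ labels and the last $W$ labels then have the same law $\pi$.

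Given a first window $x$ with $\pi(x)>0$, the last block is feasible. Let $\nu_x$ be the law of its label. Appending this label and dropping the oldest one defines a transition matrix $P$ with $\pi P=\pi$.

For a nonempty source class $j$, let $i_j(x)$ be the largest $i\in\{0,\dots,W\}$ such that the sum of $b\,y_j$ over the last $i$ labels of $x$ is less than the class size. Put
$$H(x)=\max_j\,j\omega L\,i_j(x).$$
Some sensor of class $j$ is undelivered in the last $i_j(x)$ blocks. By (A1), the source MSE at the end of the window is at least $e^{H(x)}/C$. One slot in every $L$ ends a block, so
$$\sum_x\pi(x)e^{H(x)}\le CLJ_0. \tag{8}$$

The support of $\pi$ splits into closed irreducible classes. On at least one of them, the conditional law also satisfies (8). Restrict $\pi$ and $P$ to that class.

### 2) Two ways to realize a label

The target keeps a window $x$ and a cyclic pointer in each of its classes. *Task $y$* consists of delivering at least the next $kb\,y_j$ sensors of each class $j$ in cyclic order, together with $L$ steps of both sweeps.

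**Guided block.** Run Algorithm 1 for $L$ steps on the conditional block law given $x$, with
$$V_t=\mathbb E[1/\nu_x(Y)\mid Z_1,\dots,Z_t],$$
where $Y$ is the label. In step $t$, list both sweeps and the next
$$k\,|Z_t\cap\text{class }j|+\lfloor ks/(4d)\rfloor$$
sensors of each class $j$. This respects the permitted list size. Pointer $j$ advances by at least $k(z_j+b)$, so task $Y$ is completed.

The block lasts $wL+X$ slots, where $X=w\ell_L$. Since $V_0\le S$ and $V_L=1/\nu_x(Y)$, inequality (3) gives, given the past,
$$\mathbb E[e^{a'X};Y=y]\le\big(Se^{\xi L+\Gamma}\nu_x(y)\big)^w. \tag{9}$$

This upper bound does not prevent the target from remaining in a bad set of windows. A second procedure supplies a lower bound.

**Trial.** *If $\nu_x(y)>0$, there is a procedure lasting exactly $wL$ slots that declares success only after completing task $y$. Given the past, its success probability lies between $(\nu_x(y)/4)^w$ and $(2\nu_x(y))^w$.*

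Choose a finite average from part 1 in which the conditional probability $\nu'$ of $y$ given $x$ lies in $[\nu_x(y)/2,\,2\nu_x(y)]$. Its conditional block law is a mixture of actual runs of the source policy. Simulate $w$ independent such runs. Declare success if all have label $y$ and the task is completed in time. The upper bound is immediate.

Put $z=\sum_jb(y_j-1)^+$. A run with label $y$ makes at least $z$ deliveries, while the task requires at most $k(z+sL)$.

*Case $z<2sL/\epsilon$.* The task requires at most $kL/(2C_1)$ deliveries. By (1) and Markov's inequality, persistent service finishes in time with probability at least $1/2$. Simulate the runs independently of this service.

*Case $z\ge2sL/\epsilon$.* Define blocked slots with $v=N_0$ and $m_0=\lceil\sqrt N\rceil$. Drive the first $k'=\lceil(1+\epsilon/2)k\rceil$ runs by real transmissions: each unblocked slot emulates the next simulated slot on pending peak-state sensors. Stop driving once at most $m_0$ sensors remain, these runs end, or time expires. Complete the simulation with private randomness, and serve the remaining sensors persistently in the time left.

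Emulation gives each simulated outcome its correct conditional law. Thus all runs have label $y$ with probability $\nu'^{\,w}$. On this event, $k'z\ge k(z+sL)$ shows that at most $m_0$ sensors remain within $k'L$ unblocked slots. This leaves $(w-k')L\ge\epsilon kL/3$ spare slots.

In (4), $q\to0$ as $N\to\infty$, while $\nu'$ and $L$ are fixed. So, for large $N$, more than $\epsilon kL/6$ slots are blocked with probability at most $\nu'^{\,w}/2$. Also $m_0=o(k)$, so persistent service finishes within $\epsilon kL/6$ slots with conditional probability at least $1/2$.

In both cases the success probability is at least $\nu'^{\,w}/4\ge(\nu_x(y)/4)^w$.

### 3) The policy and its window frequencies

Start at an *epoch*, with any window in the support of $\pi$. At each epoch, draw $y$ uniformly from the support of $\nu_x$ and run its trial.

- On success, append $y$ to the window and begin a new epoch.
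- On failure, leave the window, pointers and sweeps unchanged. Run $W$ guided blocks, appending their labels, and then begin a new epoch.

A *round* is a successful trial, for which $X=0$, or a guided block. A failed trial is counted as part of the following round.

Put $B=4Se^{\xi L+\Gamma}$. By (9) and the trial bound, every round satisfies $\mathbb E[e^{a'X};Y=y]\le(B\nu_x(y))^w$, given the past. We repeatedly use $\sum t_i^w\le(\sum t_i)^w$ for $t_i\ge0$. Over $h$ rounds starting from $x$, it gives
$$\mathbb E\big[e^{a'(X_1+\dots+X_h)};\ \text{final window }x'\big]\le\big(B^hP^h(x,x')\big)^w. \tag{10}$$
Conversely, from an epoch at $x$, the next epoch is at $x'$ with probability at least $(P(x,x')/B)^w$.

Let $\hat\pi(x)$ be a subsequential limit of the expected fraction of rounds that start at an epoch with window $x$. Order the ratios $\hat\pi(x)/\pi(x)^w$ as $f_1\ge f_2\ge\cdots$. Let $\mathcal A$ be a proper subset consisting of the first $i$ windows, and put
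$$F=\sum_{x\in\mathcal A,\ x'\notin\mathcal A}\pi(x)P(x,x').$$
Irreducibility gives $F>0$, and some term of this sum is at least $F/S^2$. By stationarity, the flow into $\mathcal A$ is $F$ under $P$ and at most $WF$ under $P^W$.

Along the sequence of epochs, the numbers of exits from $\mathcal A$ and entries into it differ by at most one. Comparing their limiting rates gives
$$f_i\Big(\frac F{S^2B}\Big)^w\le f_{i+1}\big((W+1)B^WF\big)^w .$$
The flow $F$ cancels, however small it is. Some window has $\pi(x)\ge1/S$, so the smallest ratio is at most $S^w$. Therefore
$$f_1\le\big(S^2(W+1)B^{W+1}\big)^{Sw}.$$

Take $\xi=1/(4(S+1)(2W+1))$. Since $S$, $W$ and $\Gamma$ do not depend on $N_0$, all large $N_0$ satisfy
$$(W+1)B^{(2W+1)w}f_1\le e^{\epsilon wN_0}. \tag{11}$$

### 4) The target's cost

Let round $i>2W$ start with window $x$. Every target sensor of class $j$ was delivered in the preceding $\min\{i_j(x)+1,W\}$ rounds. If $i_j(x)<W$, this holds because its class is at most $k$ times the source class. Otherwise it follows from the full sweep. Unassigned sensors are delivered in every round.

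Rounds $i-W,\dots,i$ contain at most two failed trials. Put $\bar X=X_{i-W}+\dots+X_i$. During round $i$, a sensor of class $j$ has age at most
$$wL(i_j(x)+4)+\bar X.$$
The same bound with $i_j=0$ holds for unassigned sensors. Use $a_n\le(j+2)\omega$, $\omega W\le2$ and $wL=O(\epsilon N)$. The total cost of the round is at most
$$\operatorname{poly}(N)\,e^{O(\epsilon N)}\,e^{wH(x)+a'\bar X}.$$

For some $h\in\{W,\dots,2W\}$, round $i-h$ starts at an epoch. Sum over $h$, apply (10) from that epoch, and average over $i$. Along a subsequence attaining the upper limit, the mean of $e^{wH(x)+a'\bar X}$ is at most
$$\sum_{h=W}^{2W}\sum_{x_0,x}\hat\pi(x_0)\big(B^{h+1}P^h(x_0,x)e^{H(x)}\big)^w\le e^{\epsilon wN_0}(CLJ_0)^w.$$
The last inequality uses $\pi P^h=\pi$, (8) and (11).

The first $2W$ rounds have finite expected cost, and every round lasts at least one slot. Since $\ln(CL)\le\epsilon N_0$ for large $N_0$, we obtain $J_{\rm av}\le\operatorname{poly}(N)e^{O(\epsilon N)}J_0^w$. ∎

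## Appendix E: Proof of Theorem 2

By (A1) and persistent round robin, $N/C\le J^*\le e^{O(N)}$.

Weak convergence on $[0,\bar a]$ is metrized by the $L^1$ distance between quantile functions. Suppose the source and target distributions are within $\omega^2/2$ in this distance. Sort both systems by growth rate, and assign target rank $i$ to source rank $\lceil iN_0/N\rceil$.

At most $\omega N/2+N_0$ sensors violate the rate condition of Definition 1. Removing at most $N_0$ more enforces the limit of $k$ per proxy. The target is therefore $\omega$-matched when $N\ge4N_0/\omega$.

**(a)** Take two sequences converging to $\mu$, possibly the same one. Use a sufficiently late member of the first as the source, with a policy of cost at most $2J^*$. Theorem 1 applies to all sufficiently late members of the second. Hence
$$\limsup_{\text{second}}\frac{\ln J^*}N\le(1+\epsilon)\liminf_{\text{first}}\frac{\ln J^*}N+\epsilon .$$
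Let $\epsilon\downarrow0$ and exchange the sequences.

**(b)** For each $\mu$, part (a) gives a static source with $N_0\ge N_\epsilon$, within $\omega^2/4$ of $\mu$, and a policy with $N_0^{-1}\ln J_0\le\mathcal E(\mu)+\epsilon$.

There is also a neighborhood of $\mu$, of radius at most $\omega^2/4$, in which all sufficiently large admissible systems satisfy $N^{-1}\ln J^*\ge\mathcal E(\mu)-\epsilon$. Otherwise some sequence would contradict (a). For these systems, Theorem 1 gives $\ln(J/J^*)\le O(\epsilon N)$.

By compactness, finitely many such neighborhoods cover all $\mu$. Rescale $\epsilon$. ∎

## Appendix F: Proof of Proposition 1

By Theorem 2(a), we may use systems with $N_j=\mu_jN+O(1)$ plants of rate $\alpha_j$.

**Lower bounds.** Take a policy with finite average cost $J$. For $a_n>0$, put $t_n=\ln(CNJ)/a_n$. By (A1), the long-run fraction of slots with $\tau_n>t_n$ is at most $1/N$. Sensor $n$ must therefore be delivered at rate at least $(1-1/N)/t_n$. These rates sum to at most $R$, which gives $\mathcal E\ge\bar\alpha_d/R$.

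Next let $0<p<\alpha_j$ and $N'=N_1+\dots+N_j$. Let $D_t$ be the time needed, after time $t$, to make $N'$ deliveries in total. By (2), the process
$$\exp\Big(pi-\Theta(p)\sum_{h=1}^i|Z_{t+h}|\Big),\qquad i\ge0,$$
is a submartingale. Stopping it at $D_t$ gives $\mathbb Ee^{pD_t}\ge e^{\Theta(p)N'}$. Here dominated convergence applies if the left side is finite, and the bound is trivial otherwise.

If $D_t>i$, a sensor of one of the first $j$ types is still unserved. Thus
$$\Pr(D_t>i)\le Ce^{-\alpha_ji}\,\mathbb EJ(t+i).$$
For large $T$, the average of $\mathbb EJ(t+i)$ over $t<T$ is at most $2(1+i)J$ for every $i$. Consequently,
$$e^{\Theta(p)N'}\le2CJ\sum_{i\ge0}(1+i)e^{p(i+1)-\alpha_ji}.$$
Let $N\to\infty$ and then $p\uparrow\alpha_j$.

**Upper bound.** Choose $a'$ with $\bar a<a'<\min\{a^+,\Lambda_u(\infty)\}$. Increasing all $\alpha_j$ by an arbitrarily small common amount absorbs the polynomial in (A1). Let $G=\max_j\bar\mu_j\Theta_u(\bar\alpha_j)$ and fix $\eta\in(0,1)$.

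Each round is one job of $m=\lceil\eta N\rceil$ sensors. Take it from Lemma 2 with the pairs $(p,\Theta_u(p)+\eta)$, for $p\in\{\bar\alpha_1,\dots,\bar\alpha_d,a'\}$. For a round of duration $D$, put
$$I=\max_j\big(\bar\alpha_jD-m(\Theta_u(\bar\alpha_j)+\eta)\big)^+.$$
Given the past, $\mathbb Ee^I\le1+dC_2$. The types with $\alpha_jD>I$ form an initial segment, so
$$\sum_j\mu_j(\alpha_jD-I)^+\le m(G+\eta).$$

In the next round, serve the next
$$\Big\lceil\frac{N_j(\alpha_jD-I)^+}{N(G+2\eta)}\Big\rceil$$
sensors of type $j$ in cyclic order. For large $N$, a fixed positive fraction of the $m$ places remains. Fill them by a cyclic sweep of all sensors. Every sensor is then served in any $W$ consecutive rounds, for some $W$ independent of $N$.

Suppose a sensor of type $j$ is served in round $i_0$ but not in rounds $i_0+1,\dots,i-1$. Its pointer has not completed a cycle during these rounds, so
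$$\sum_{h=i_0}^{i-2}(\alpha_jD_h-I_h)\le N(G+2\eta).$$
During round $i$, its age $\tau$ therefore satisfies
$$\alpha_j\tau\le N(G+2\eta)+\sum_{h=i-W}^{i-2}I_h+\alpha_j(D_{i-1}+D_i).$$
Successive conditioning bounds the expected cost of each round $i>W$ by $\operatorname{poly}(N)\,e^{NG+O(\eta N)}$. Let $N\to\infty$ and then $\eta\downarrow0$. ∎
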